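# Ghosts under Other Activations: A Short Proof of the Structure Theorem for the Null Space of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide neural network has many parameter distributions that produce the zero function. Sonoda, Ishikawa and Ikeda called them *ghosts* and proved that each is a unique series of ridgelet transforms, even when the activation function is only a tempered distribution. We give a shorter proof, in which the parameter distribution is held fixed and the activation function is varied. The squared norm of a parameter distribution equals the sum of the squared norms of its outputs over an orthonormal basis of activation functions. Together with the reconstruction formula, this identity reduces the structure theorem to one exchange of sums.

## 1 Introduction

An overparametrized network does not determine its parameters. In the integral representation (Barron, 1993; Murata, 1996; Candès, 1998), a network is a linear image $S[\gamma]$ of a parameter distribution $\gamma$, so the ambiguity is exactly the null space $\ker S$. Ridgelet functions that pair to zero with the activation function generate null elements (Sonoda and Murata, 2017). The *structure theorem* of Sonoda et al. (2021, Theorem 10) says that they generate all of them. A related null space, that of the Radon back-projection, was described by Unser (2023).

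We know of two earlier proofs. The original one decomposes a weighted $L^2$-space as a tensor product, expands $\gamma$ in a double series, regroups it, and passes $S$ through the sum. The revision by the same authors (Sonoda et al., 2026, Theorems 2–4 and 21) is the closest work to ours. It identifies the parameter space unitarily with a Bochner space, factors $S$ through this identification, and expands with vector-valued coefficients. Both proofs build a model of the whole parameter space before expanding an element of it.

In this study, we take one ghost $\eta$ and look at the networks $S_\tau[\eta]$ that it produces with other activation functions $\tau$. Each coefficient $\langle S_\tau[\eta],e_i\rangle$ is a bounded linear functional of $\tau$, and its Riesz representer gives the $i$-th ridgelet function. That function is non-admissible because the functional vanishes at the original activation.

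The function spaces, Fourier expressions and reconstruction formula below are those of Sonoda et al. (2021), and we reprove what we use. Their §4 also notes, as an application, that switching the activation function reveals a ghost. Here that observation becomes the method of proof.

### 1.1 Contributions of this study

**Parseval formula over activation functions (Lemma 6).** The norm of the parameter space is expressed through network outputs alone. We obtain it by using Parseval's identity where the earlier boundedness proofs use the Cauchy–Schwarz inequality.

**A short proof of the structure theorem (Theorem 5).** The proof needs no tensor decomposition, vector-valued integral, density theorem for ridgelet spectra, or surjectivity of a coordinate transform. It covers every nonzero tempered activation, and also the norm used in the 2026 revision (§4).

## 2 Preliminaries

This section fixes the operators $S$ and $R$ and their domains. The proofs are in Appendix B. Appendix A checks the scope and meaning of the definitions and is not used in the proofs.

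**Notations.** Put $\langle\cdot\rangle=(1+|\cdot|^2)^{1/2}$, $\kappa=(2\pi)^{m-1}$ and $\mathcal F=L^2(\mathbb R^m)$. An unqualified $L^2$ means $L^2(\mathbb R^m\times\mathbb R)$. Inner products are linear in the first argument.

We write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ for the Fourier transform in all variables, and $\sharp$ for the transform in the scalar variable only. The Sobolev norm is $\|\psi\|_{H^r}=\|\langle\cdot\rangle^r\psi^\sharp\|_{L^2(\mathbb R)}$. The operator $\langle\partial\rangle^r[\psi^\sharp]:=(\langle\cdot\rangle^r\psi)^\sharp$ is an automorphism of both $\mathcal S(\mathbb R)$ and $\mathcal S'(\mathbb R)$, and is its own transpose.

Fix $s\le -m/2$ and $t\ge0$. This is the whole range in which the parameter space of Sonoda et al. (2021) embeds in $L^2$, as their theorem assumes (Appendix A.1).

### 2.1 Integral representation

The network with activation function $\tau$ and parameter distribution $\gamma$ is

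$$S_\tau[\gamma](x)=\int\gamma(a,b)\,\tau(a\cdot x-b)\,da\,db=\kappa\int T[\gamma](x,\omega)\,\tau^\sharp(\omega)\,d\omega,\tag{1}$$

where $T[\gamma](x,\omega):=(2\pi)^{-m}\widehat\gamma(-\omega x,\omega)$. As in both earlier proofs, the first integral is understood through the second, which is a dual pairing. We make this precise below. For $\gamma\in L^2$, Plancherel's theorem and the substitution $\xi=-\omega x$ give

$$\|\gamma\|_{L^2}^2=\kappa\iint|T[\gamma](x,\omega)|^2|\omega|^m\,dx\,d\omega.\tag{2}$$

**Class $\mathcal A$ of activation functions.** Let $\mathcal A=\langle\cdot\rangle^tH^s(\mathbb R)$. Every tempered distribution belongs to $\mathcal A$ when $-s$ and $t$ are large enough. For $\tau\in\mathcal A$ and $g\in L^2(\mathbb R)$, put

$$W\tau=\kappa\langle\cdot\rangle^s\langle\partial\rangle^{-t}[\tau^\sharp],\qquad Jg=\langle\partial\rangle^{-t}[\langle\cdot\rangle^sg].$$

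By the definition of $\mathcal A$, the map $W:\mathcal A\to L^2(\mathbb R)$ is a linear bijection. We give $\mathcal A$ the inner product that makes $W$ unitary. Transposition gives

$$\kappa\int Jg\cdot\tau^\sharp\,d\omega=\int g\cdot W\tau\,d\omega\tag{3}$$

for $g\in\mathcal S(\mathbb R)$, and the right side defines the pairing for all $g\in L^2(\mathbb R)$.

**Definition 1** (Parameter distributions and integral representation). Let $\mathcal G$ consist of those $\gamma\in L^2$ for which some $\Gamma\in L^2$ satisfies $T[\gamma](x,\cdot)=J[\Gamma(x,\cdot)]$ for almost every $x$. Thus $\Gamma=\langle\omega\rangle^{-s}\langle\partial_\omega\rangle^tT[\gamma]$. In accordance with (1) and (3), set

$$\|\gamma\|_{\mathcal G}=\|\Gamma\|_{L^2},\qquad S_\tau[\gamma](x)=\int\Gamma(x,\omega)\,W\tau(\omega)\,d\omega.\tag{4}$$

**Lemma 2.** *$J$ is a bounded injection of $L^2(\mathbb R)$ into $L^2(\mathbb R,|\omega|^md\omega)$. Consequently, $\mathcal G$ is a Hilbert space continuously embedded in $L^2$.*

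### 2.2 Ridgelet transform

Let $L^2_m$ consist of those $\rho\in\mathcal S'(\mathbb R)$ whose Fourier transform is a function with

$$\|\rho\|_{L^2_m}^2:=\kappa\int|\rho^\sharp(\omega)|^2|\omega|^{-m}d\omega<\infty.$$

**Definition 3** (Ridgelet transform). For Schwartz functions, let $R[f;\rho](a,b)=\int f(x)\overline{\rho(a\cdot x-b)}\,dx$. Its Fourier transform in $b$ is

$$R[f;\rho]^\sharp(a,\omega)=\widehat f(\omega a)\,\overline{\rho^\sharp(\omega)},\tag{5}$$

and this formula defines $R[f;\rho]$ for all $f\in\mathcal F$ and $\rho\in L^2_m$.

**Class $\mathcal B$ of ridgelet functions.** By (3), the admissibility pairing

$$(\!(\tau,\rho)\!)=\kappa\int\tau^\sharp(\omega)\,\overline{\rho^\sharp(\omega)}\,|\omega|^{-m}d\omega$$

is defined for all $\tau\in\mathcal A$ whenever $|\omega|^{-m}\overline{\rho^\sharp}=Jg$ with $g\in L^2(\mathbb R)$. Let $\mathcal B$ be the class of such $\rho$. It lies in $L^2_m$ by Lemma 2. Each $g$ equals $\overline{W\phi}$ for exactly one $\phi\in\mathcal A$, so there is a linear bijection $\phi\mapsto\phi_*$ from $\mathcal A$ onto $\mathcal B$ with

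$$\overline{\phi_*^\sharp}=|\omega|^mJ\big[\overline{W\phi}\big],\qquad(\!(\tau,\phi_*)\!)=\langle\tau,\phi\rangle_{\mathcal A}.\tag{6}$$

We put $\|\phi_*\|_{\mathcal B}=\|\phi\|_{\mathcal A}$.

**Lemma 4** (Orthogonality and reconstruction formulas). *For $f,f'\in\mathcal F$ and $\rho,\rho'\in L^2_m$,*

$$\langle R[f;\rho],R[f';\rho']\rangle_{L^2}=\langle f,f'\rangle_{\mathcal F}\,\langle\rho',\rho\rangle_{L^2_m}.\tag{7}$$

*For $\phi,\tau\in\mathcal A$, we have $R[f;\phi_*]\in\mathcal G$ and*

$$S_\tau\big[R[f;\phi_*]\big]=\langle\tau,\phi\rangle_{\mathcal A}\,f.\tag{8}$$

## 3 Main results

Fix an activation function $\sigma\in\mathcal A$ with $\|\sigma\|_{\mathcal A}=1$, and write $S=S_\sigma$.

### 3.1 Structure theorem

**Theorem 5** (Sonoda et al., 2021, 2026). *Let $\{e_i\}_{i\ge1}$ be any orthonormal basis of $\mathcal F$.*

*(a) The operator $S:\mathcal G\to\mathcal F$ is bounded, $S^*=R[\,\cdot\,;\sigma_*]$, and $SS^*=I$. With $P=S^*S$, the operator $I-P$ is the orthogonal projection of $\mathcal G$ onto $\ker S$.*

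*(b) Suppose $\gamma\in\mathcal G$ and $S[\gamma]=f$. Then there are $c_i\ge0$ and $\rho_i\in\mathcal B$ with*

$$\|\rho_i\|_{L^2_m}=1,\qquad(\!(\sigma,\rho_i)\!)=0,\qquad\sum_ic_i^2=\|(I-P)[\gamma]\|_{L^2}^2,$$

*such that*

$$\gamma=S^*[f]+\sum_{i=1}^\infty c_iR[e_i;\rho_i]\quad\text{in }\mathcal G\text{ and in }L^2.\tag{9}$$

*The products $c_i\rho_i$ are unique, even among all $L^2$-convergent expansions (9) with $\rho_i\in L^2_m$. They satisfy $\sum_i\|c_i\rho_i\|_{\mathcal B}^2=\|(I-P)[\gamma]\|_{\mathcal G}^2$.*

*(c) Conversely, let $f\in\mathcal F$, $c_i\ge0$ and $\rho_i\in\mathcal B$ satisfy $(\!(\sigma,\rho_i)\!)=0$ and $\sum_i\|c_i\rho_i\|_{\mathcal B}^2<\infty$. Then (9) converges in $\mathcal G$ to a solution of $S[\gamma]=f$.*

Parts (a) and (b) contain Theorem 10 of Sonoda et al. (2021), with its conventions made explicit:

- The orthonormal system must be complete, and $S^*S$ is a nonzero projection only when $\sigma$ is normalized. For any other $\sigma\ne0$, apply the theorem to $\sigma/\|\sigma\|_{\mathcal A}$. This replaces $S^*$ by $\|\sigma\|_{\mathcal A}^{-2}S^*$ in $P$ and in (9).
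- Uniqueness of $c_i\rho_i$ determines every $c_i$, and determines $\rho_i$ when $c_i\ne0$. No stronger uniqueness is possible.
- Their formula for $\sum_ic_i^2$ has a factor $2\pi$. It appears on rescaling to $\|\widehat e_i\|_{\mathcal F}=1$ and $\int|\rho_i^\sharp|^2|\omega|^{-m}d\omega=1$, the normalization of their Appendix B.

### 3.2 Parseval formula over activation functions

The proof rests on the following identity.

**Lemma 6.** *For every orthonormal basis $\{\tau_j\}_{j\ge1}$ of $\mathcal A$ and all $\gamma,\gamma'\in\mathcal G$,*

$$\langle\gamma,\gamma'\rangle_{\mathcal G}=\sum_{j=1}^\infty\big\langle S_{\tau_j}[\gamma],S_{\tau_j}[\gamma']\big\rangle_{\mathcal F}.\tag{10}$$

*In particular, $\|S_\tau[\gamma]\|_{\mathcal F}\le\|\tau\|_{\mathcal A}\|\gamma\|_{\mathcal G}$.*

Thus two parameter distributions can be compared by comparing their outputs, and (8) supplies the outputs of a ridgelet spectrum. Formula (10) is the classical expression for the Hilbert–Schmidt norm of an integral operator (Reed and Simon, 1980, §VI.6), applied to $\tau\mapsto S_\tau[\gamma]$. We prove it directly.

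## 4 Ghosts in the graph norm

Sonoda et al. (2026) allow every $s\in\mathbb R$ by adding $\|\gamma\|_{L^2}^2$ to the squared norm. They let $\mathcal H$ be the completion of $\mathcal S(\mathbb R)$ under

$$\|h\|_{\mathcal H}^2=\kappa\int|h|^2|\omega|^md\omega+\|J^{-1}h\|_{L^2(\mathbb R)}^2,$$

and require $x\mapsto T[\gamma](x,\cdot)$ to be square integrable with values in $\mathcal H$. The space $\mathcal H$ is separable and injects continuously into $L^2(\mathbb R,|\omega|^md\omega)$ (Appendix A.1).

This version needs no second proof. Our argument uses only that $J$ is a bounded injection into that weighted space and that $W$ is unitary. Replace $J$ by any unitary map $L^2(\mathbb R)\to\mathcal H$, replace $\mathcal A$ by the dual of $\mathcal H$, and define $W$ by $\ell(Jg)=\int g\cdot W\ell\,d\omega$. Definition 1 then gives their parameter space and its norm. By (3), a nonzero activation $\sigma$ defines a nonzero bounded functional $\ell(h)=\kappa\int h\sigma^\sharp d\omega$ on $\mathcal H$, and $S_\ell$ is their operator. Hence Theorem 5 holds in their setting too.

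In either setting, the principal term may be replaced by $R[f;\rho_0]$ for any $\rho_0\in\mathcal B$ with $(\!(\sigma,\rho_0)\!)=1$. Indeed, $\gamma-R[f;\rho_0]$ is a ghost by (8), so part (b) expands it.

## 5 Discussion

**What a ghost stores.** Take $\tau_1=\sigma$. By (8), $P[\gamma]$ has the same output as $\gamma$ under $\tau_1$, and zero output under the other $\tau_j$. Thus (10) gives

$$\|(I-P)[\gamma]\|_{\mathcal G}^2=\sum_{j\ge2}\|S_{\tau_j}[\gamma]\|_{\mathcal F}^2.$$

The null component measures exactly what the same weights would compute with activations orthogonal to $\sigma$.

Part (a), applied to each $\tau_j$, also gives $\langle\gamma,R[e_i;(\tau_j)_*]\rangle_{\mathcal G}=\langle S_{\tau_j}[\gamma],e_i\rangle_{\mathcal F}$. These spectra are therefore orthonormal by (8) and complete by (10). Those with $j\ge2$ form a basis of $\ker S$, which recovers the double series of the revision.

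**Where the proof is shorter.** Hilbert–Schmidt operators, Hilbert tensor products and Bochner $L^2$-spaces describe the same geometry, and uniqueness forces all three proofs to produce the same series. The saving is that no isomorphism onto such a space has to be built. The coefficients come from scalar functionals, and their non-admissibility is known before any series is formed. Convergence follows by summing a nonnegative matrix in two orders, as in the usual proof that an operator and its adjoint have equal Hilbert–Schmidt norms.

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945.

Candès, E. J. (1998). *Ridgelets: theory and applications*. PhD thesis, Stanford University.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9(6):947–956.

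Reed, M. and Simon, B. (1980). *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, revised edition.

Sonoda, S., Ishikawa, I., and Ikeda, M. (2021). Ghosts in neural networks: existence, structure and role of infinite-dimensional null space. arXiv:2106.04770, version of June 2021.

Sonoda, S., Ishikawa, I., and Ikeda, M. (2026). Revised version of the preceding paper, dated July 18, 2026. arXiv:2106.04770.

Sonoda, S. and Murata, N. (2017). Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, 43(2):233–268.

Unser, M. (2023). Ridges, neural networks, and the Radon transform. *Journal of Machine Learning Research*, 24:1–33.

## A Further backgrounds

### A.1 Range of the indices

Testing a continuous embedding $\mathcal G\subset L^2$ on $T[\gamma]=f(x)h(\omega)$ gives $\||\omega|^{m/2}h\|\le C\|J^{-1}h\|$ in $L^2(\mathbb R)$ for all Schwartz $h$. Fix $h\ne0$ and let $n\to\infty$. For the translates $h(\omega-n)$, the left side has order $n^{m/2}$ and the right side is $O(n^{-s})$. For the modulations $e^{in\omega}h$, the left side is constant and the right side is $O(n^t)$. Hence $s\le-m/2$ and $t\ge0$ are necessary.

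In §4, $s\in\mathbb R$ and $t\ge0$. The space $\mathcal H$ is isometric to a subspace of $L^2(\mathbb R)\oplus L^2(\mathbb R)$, so it is separable. Suppose that Schwartz functions $h_n$ are Cauchy in $\mathcal H$ and tend to zero in $L^2(\mathbb R,|\omega|^md\omega)$. With the $J$ of §2, $J^{-1}h_n$ tends to some $g\in L^2(\mathbb R)$. By (11) below, $h_n\to Jg$ locally in $L^2(\mathbb R)$. Thus $Jg=0$, so $g=0$ and $h_n\to0$ in $\mathcal H$. This is the injectivity used in §4.

### A.2 Agreement with the network integral

Let $\gamma\in\mathcal G$, $\tau\in\mathcal S(\mathbb R)$ and $\gamma_\varepsilon=e^{-\varepsilon|a|^2}\gamma$. For $\gamma_\varepsilon$, both integrals in (1) converge absolutely, and they agree by Plancherel's theorem in $b$ and Fubini's theorem. For almost every $\omega$,

$$\|T[\gamma-\gamma_\varepsilon](\cdot,\omega)\|_{\mathcal F}^2=(2\pi|\omega|)^{-m}\int(1-e^{-\varepsilon|a|^2})^2|\gamma^\sharp(a,\omega)|^2da.$$

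This tends to zero with $\varepsilon$. It is at most $\|T[\gamma](\cdot,\omega)\|_{\mathcal F}^2$, which is integrable by (11) since $s\le0$. Hence $T[\gamma_\varepsilon]\to T[\gamma]$ in $L^2$, and the damped network integrals converge to $S_\tau[\gamma]$ in $\mathcal F$. Since $\mathcal S(\mathbb R)$ is dense in $\mathcal A$, (4) is the unique extension of these limits that is continuous in $\tau$.

Now suppose that $\tau\in\mathcal A$ is a function with $|\tau|\le C\langle\cdot\rangle^k$ for some $k\ge0$, and that $\langle(a,b)\rangle^k\gamma$ is integrable. Then the undamped integral equals $S_\tau[\gamma]$ almost everywhere. For Schwartz $\tau$, this follows by dominated convergence as $\varepsilon\to0$. In general, mollifying and cutting off $\langle\cdot\rangle^{-t}\tau$ gives $\tau^{(n)}\in C_c^\infty$ with $\tau^{(n)}\to\tau$ in $\mathcal A$ and almost everywhere, and with $|\tau^{(n)}|\le C'\langle\cdot\rangle^k$. Dominated convergence applies again.

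## B Proofs

### B.1 Lemma 2

Both factors of $J$ are invertible on $\mathcal S'$, so $J$ is injective. We use the standard fact that multiplication by a smooth function, bounded together with all its derivatives, is bounded on every $H^r(\mathbb R)$. This is Leibniz's rule for integers $r\ge0$, followed by interpolation and duality. It applies to $\langle\cdot\rangle^{-t}$ because $t\ge0$.

Writing $\langle\cdot\rangle^sg=\psi^\sharp$, we obtain, for any real $s$,

$$\|\langle\cdot\rangle^{-s}Jg\|_{L^2(\mathbb R)}=\|\langle\cdot\rangle^{-t}\psi\|_{H^{-s}}\le C\|\psi\|_{H^{-s}}=C\|g\|_{L^2(\mathbb R)}.\tag{11}$$

For $s\le-m/2$ we have $|\omega|^{m/2}\le\langle\omega\rangle^{-s}$, which proves the first claim. By (2), $\|\gamma\|_{L^2}\le C'\|\gamma\|_{\mathcal G}$.

If $(\gamma_n)$ is Cauchy in $\mathcal G$, then $\gamma_n$ and $\Gamma_n$ have limits $\gamma$ and $\Gamma$ in $L^2$. By (2) and the boundedness of $J$, the relation $T[\gamma_n](x,\cdot)=J[\Gamma_n(x,\cdot)]$ passes to the limit for almost every $x$ along a subsequence. So $\mathcal G$ is complete. ∎

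### B.2 Lemma 4

The substitution $\xi=\omega a$ shows that (5) is square integrable. Fourier inversion in $a$ then gives

$$T[R[f;\rho]](x,\omega)=f(x)\,|\omega|^{-m}\,\overline{\rho^\sharp(\omega)}.$$

Inserting this in the polarized form of (2) yields (7). For $\rho=\phi_*$, it shows by (6) that $R[f;\phi_*]\in\mathcal G$ with $\Gamma(x,\omega)=f(x)\overline{W\phi(\omega)}$. Inserting this $\Gamma$ in (4) yields (8). ∎

### B.3 Lemma 6

By (4), $S_{\tau_j}[\gamma](x)$ is the $j$-th coefficient of $\Gamma(x,\cdot)$ in the orthonormal basis $\{\overline{W\tau_j}\}$ of $L^2(\mathbb R)$. Hence, for almost every $x$,

$$\sum_j|S_{\tau_j}[\gamma](x)|^2=\int|\Gamma(x,\omega)|^2d\omega.$$

Integrate in $x$ and polarize to obtain (10). The inequality follows because every unit vector belongs to an orthonormal basis. ∎

### B.4 Theorem 5

Extend $\tau_1=\sigma$ to an orthonormal basis $\{\tau_j\}$ of $\mathcal A$.

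**(a)** The operator $S$ is bounded by Lemma 6. By (8), $R[f;\sigma_*]$ has output $f$ under $\tau_1$ and output zero under the other $\tau_j$. Therefore (10) reads

$$\langle\gamma,R[f;\sigma_*]\rangle_{\mathcal G}=\langle S[\gamma],f\rangle_{\mathcal F}.$$

Thus $S^*=R[\,\cdot\,;\sigma_*]$ and $SS^*=I$. It follows that $P$ is a self-adjoint idempotent with kernel $\ker S$.

**(b)** Put $\eta=\gamma-S^*[f]=(I-P)[\gamma]$, so that $S[\eta]=0$. By Lemma 6 and the Riesz representation theorem, there are $\phi_i\in\mathcal A$ with

$$\langle S_\tau[\eta],e_i\rangle_{\mathcal F}=\langle\tau,\phi_i\rangle_{\mathcal A}\qquad\text{for all }\tau\in\mathcal A.\tag{12}$$

Let $r_i=(\phi_i)_*$. Taking $\tau=\sigma$ gives $(\!(\sigma,r_i)\!)=0$.

For $N\ge0$, let $\eta_N=\sum_{i\le N}R[e_i;r_i]$. By (8) and (12), $S_\tau[\eta-\eta_N]=\sum_{i>N}\langle\tau,\phi_i\rangle_{\mathcal A}\,e_i$. Hence (10) gives

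$$\|\eta-\eta_N\|_{\mathcal G}^2=\sum_j\sum_{i>N}|\langle\tau_j,\phi_i\rangle_{\mathcal A}|^2=\sum_{i>N}\|\phi_i\|_{\mathcal A}^2.\tag{13}$$

At $N=0$ this says $\sum_i\|r_i\|_{\mathcal B}^2=\|\eta\|_{\mathcal G}^2<\infty$. So the tails in (13) tend to zero, and $\eta=\sum_iR[e_i;r_i]$ in $\mathcal G$. By Lemma 2 the series also converges in $L^2$.

By (7), every $L^2$-convergent series $\sum_iR[e_i;q_i]$ with $q_i\in L^2_m$ has squared norm $\sum_i\|q_i\|_{L^2_m}^2$. This gives $\sum_i\|r_i\|_{L^2_m}^2=\|\eta\|_{L^2}^2$. Applied to the difference of two expansions, it gives uniqueness.

Finally, set $c_i=\|r_i\|_{L^2_m}$, and set $\rho_i=r_i/c_i$ when $c_i>0$. When $c_i=0$, take $\rho_i=(\tau_2)_*/\|(\tau_2)_*\|_{L^2_m}$, which pairs to zero with $\sigma$ by (6).

**(c)** By (8) and (10), the terms $c_iR[e_i;\rho_i]$ lie in $\ker S$, are mutually orthogonal in $\mathcal G$, and have norms $\|c_i\rho_i\|_{\mathcal B}$. Their sum therefore converges in the closed subspace $\ker S$. Since $SS^*[f]=f$, the claim follows. ∎
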